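# The Central Bands of the Inverse of a Band Matrix: A Proof by Verification

Claude

*Autonomous unpublished manuscript*

**Summary.** Hutchinson and de Hoog showed that, given the rational Cholesky factors of a symmetric positive definite $(2m+1)$-banded matrix of order $n\ge m$, the central $2m+1$ bands of its inverse can be found in $\frac13(m-1)m(m+1)+(n-m)m(m+1)$ operations. This theorem is proved here, with the same count, from the observation that a symmetric triangular matrix is diagonal. The proof does not need the form of the inverse of a triangular matrix, on which the shortest earlier proof rests, and it uses no Schur complements. The saving is in what must be known beforehand, and it is a modest one.

*Subject Classifications:* AMS(MOS): 65F05, 65D10.

## 1. Introduction

Choosing the parameter of a smoothing spline by generalized cross validation, as proposed by Craven and Wahba [3], calls for many evaluations of the trace of an influence matrix. Hutchinson and de Hoog [7] reduced the cost of each to order $m^2n$ for a spline of degree $2m-1$ on $n$ points. Their main theorem states that the central bands of the inverse of a band matrix $B=U^TD^{-1}U$ can be calculated from $U$ and $D$ without calculating the rest. The algorithm is a recurrence due to Takahashi et al. [14] and Erisman and Tinney [4].

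We know of four ways of deriving this recurrence. The first, followed in [4, 7, 14] and also by Barfoot [2] and Krishnamoorthy and Menon [8], combines the identity $UB^{-1}=DU^{-T}$ with the lemma that the inverse of a unit triangular matrix is unit triangular. Andersen et al. [1, Sect. 4.1] give the shortest version that we have seen. Lin et al. [9] use the formula for the inverse of a partitioned matrix and an induction over Schur complements (see Zhu and Wathen [15]). Rue and Martino [11] use the conditional distributions of a Gaussian vector (see Sidén et al. [12]). Finally, one may differentiate $\log\det B$ through the factorization, as in Smith [13]. Each of these arguments first establishes some structure of $B^{-1}$ and then extracts the recurrence from it.

In this article we argue in the opposite direction. The recurrence is taken as the definition of a symmetric matrix $X$. Then $UXU^T$ is both triangular and symmetric, so it equals $D$, and this identifies $X$. The lemma on triangular inverses, which is usually proved by a separate induction or by cofactors, gives way to a one-line statement about a product. Nothing about $U^{-1}$ or $B^{-1}$ is used except that they exist. The same argument also describes the effect of rounding errors (Sect. 4).

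The recurrence is that of [4, 14], and its restriction to the band and the operation count are as in [7]. The device of showing a matrix to be diagonal because it is symmetric and triangular is borrowed from the textbook treatment of the $LDL^T$ factorization [5, Sect. 4.1]. Our contribution is its use to verify the recurrence, which we have not seen elsewhere. The result is simpler than the earlier proofs when each is written out from first principles. We do not improve on the length of [1] for a reader who takes the lemma on triangular inverses for granted, since both arguments then occupy a few lines.

## 2. Mathematical Preliminaries

The *central $2m+1$ bands* of a square matrix are its elements in the positions $(i,j)$ with $|i-j|\le m$. The matrix is *$(2m+1)$-banded* if all its other elements vanish. A matrix $U=(u_{ij})$ is *unit upper triangular of bandwidth $m+1$* if $u_{ii}=1$, and $u_{ij}=0$ unless $i\le j\le i+m$. As in [7], an *operation* is a multiplication or division together with an addition or subtraction.

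If $L=(l_{ij})$ is lower triangular and $U$ is unit upper triangular, then

$$LU^T\ \text{ is lower triangular, with the same diagonal as } L. \tag{2.1}$$

Indeed, only the terms with $j\le k\le i$ contribute to $(LU^T)_{ij}=\sum_k l_{ik}u_{jk}$.

## 3. The Main Result

The following is Theorem 3.1 of [7]. The condition $m\le n$ is implicit there.

**Theorem 3.1.** *Let $0\le m\le n$ and let*

$$B=U^TD^{-1}U, \tag{3.1}$$

*where the real $n\times n$ matrix $U$ is unit upper triangular of bandwidth $m+1$, and $D=(d_{ij})$ is diagonal with $d_{ii}>0$. Given $U$ and $D$, the central $2m+1$ bands of $B^{-1}$ can be calculated in $\frac13(m-1)m(m+1)+(n-m)m(m+1)$ operations.*

*Proof.* Put $m_i=\min(m,n-i)$. Define a symmetric matrix $X$, taking its elements in order of decreasing $i+j$, by

$$x_{ij}=x_{ji}=d_{ij}-\sum_{k=i+1}^{i+m_i}u_{ik}x_{kj}\qquad(i\le j). \tag{3.2}$$

These equations say that $UX$ is lower triangular with the same diagonal as $D$. By (2.1), so is $UXU^T$. But $UXU^T$ is symmetric, so it equals $D$. Since $\det U=1$, it follows that $X=U^{-1}DU^{-T}=B^{-1}$.

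If $j\le i+m$ in (3.2), then $j$ and $k$ both lie in $[i,i+m]$, so $|k-j|\le m$. The central bands can therefore be calculated by themselves. For each $i$ there are $m_i+1$ elements to find, at $m_i$ operations each, making a total of

$$\sum_{k=0}^{m-1}k(k+1)+(n-m)m(m+1)=\tfrac13(m-1)m(m+1)+(n-m)m(m+1).\qquad\square$$

*Remarks.* The proof needs only that the $d_{ii}$ be nonzero. Further bands can be obtained one after another from (3.2), at $m$ operations per element, because $0<j-k<j-i$ when $j>i+m$.

The two directions of argument have different content, as can be seen from doubly infinite band matrices. For these, a symmetric solution of (3.2), with $m_i=m$, still satisfies $UXU^T=D$ by the same reasoning, since all the sums are finite. The converse, which is the implication established in the earlier proofs, is false. Take $m=1$, $D=I$ and $u_{i,i+1}=-2$. Then $B$ has the bounded inverse $Z$ with $z_{ij}=\frac13\,2^{-|i-j|}$, and $UZU^T=I$. However, $(UZ)_{ii}=0$, whereas (3.2) requires the value $1$. What fails is the lemma on triangular inverses, so that lemma is not concealed in (2.1).

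We now recall how the theorem is applied in [7]. For a smoothing spline of degree $2m-1$ on $n>m$ distinct points, with parameter $p>0$, the equations of Reinsch [10] express the influence matrix $A_p$ as

$$I-A_p=W^2GB_p^{-1}G^T,\qquad B_p=K+pH,\qquad K=G^TW^2G.$$

Here $W$ is the diagonal matrix of weights and $G^T$ forms $m$th divided differences. The matrices $K$ and $H$ are symmetric, positive definite and $(2m+1)$-banded, of order $n-m$. Writing $K=(\kappa_{ij})$ and $B_p^{-1}=(x_{ij})$, we have

$$Tr(I-A_p)=Tr(KB_p^{-1})=\sum_i\kappa_{ii}x_{ii}+2\sum_{i<j\le i+m}\kappa_{ij}x_{ij}. \tag{3.3}$$

Each of the $n-m$ rows costs at most $m(m+1)$ operations in (3.2) and $m+1$ in (3.3), and there is one doubling. Thus the trace follows from the factors of $B_p$ in at most $(m+1)^2n$ operations.

## 4. Numerical Results

As an exact illustration, take $n=4$, $m=2$ and $D=I$. With $U$ as shown, (3.2) gives

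$$U=\begin{bmatrix}1&-2&1&0\\0&1&-2&1\\0&0&1&-2\\0&0&0&1\end{bmatrix},\quad
X=\begin{bmatrix}30&20&11&4\\20&14&8&3\\11&8&5&2\\4&3&2&1\end{bmatrix},\quad
UX=\begin{bmatrix}1&0&0&0\\2&1&0&0\\3&2&1&0\\4&3&2&1\end{bmatrix},$$

and $UXU^T=I$. The five central bands take $0+2+6+6=14$ operations and make no use of $x_{14}$.

Because the proof of Theorem 3.1 starts from the calculated matrix, it can also be applied when the calculation is inexact. We assume the usual model of floating point arithmetic without overflow or underflow [6, Sect. 2.2]. In this model the rounded value of an exact product or difference $y$ can be written both as $y(1+\beta)$ and as $y/(1+\alpha)$, where $|\alpha|,|\beta|\le\varepsilon<1$.

**Theorem 4.1.** *Let $U$ and $D$ be as in Theorem 3.1 and be stored exactly. Let $x_{ij}$, $|i-j|\le m$, be calculated from (3.2) in this arithmetic, the products being subtracted in turn. Then these numbers are exactly the central $2m+1$ bands of $U^{-1}(D+E)U^{-T}$, where $E=(e_{ij})$ is symmetric and $(2m+1)$-banded and, with $\gamma=(1+\varepsilon)^m-1$,*

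$$|e_{ij}|\le\gamma\sum_{k,l=i}^{i+m_i}|u_{ik}|\,|x_{kl}|\,|u_{jl}|\qquad(i\le j). \tag{4.1}$$

*Proof.* Extend the calculated bands to a symmetric matrix $X$ by using (3.2) exactly for $j>i+m$, and put $E=UXU^T-D$. Then $E$ is symmetric and $X=U^{-1}(D+E)U^{-T}$.

Let $R=(r_{il})$ be the upper triangular part of $UX-D$, including the diagonal, so that $r_{il}=0$ for $l>i+m$. The matrix $UX-R$ is lower triangular with the same diagonal as $D$. By (2.1), so is $UXU^T-RU^T$. Hence

$$e_{ij}=\sum_{l=i}^{i+m_i}r_{il}u_{jl}\qquad(i\le j), \tag{4.2}$$

which vanishes for $j>i+m$.

Now fix $i\le l\le i+m_i$. The calculated partial sums $s_0=d_{il},\,s_1,\dots,s_{m_i}=x_{il}$ satisfy

$$(1+\alpha_t)s_t=s_{t-1}-(1+\beta_t)u_{i,i+t}x_{i+t,l},\qquad|\alpha_t|,|\beta_t|\le\varepsilon.$$

Put $P_0=1$ and $P_t=(1+\alpha_t)P_{t-1}$. Multiplying the $t$th equation by $P_{t-1}$ and summing gives

$$d_{il}=P_{m_i}x_{il}+\sum_{t=1}^{m_i}P_{t-1}(1+\beta_t)u_{i,i+t}x_{i+t,l}.$$

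Each of the multipliers $P_{m_i}$ and $P_{t-1}(1+\beta_t)$ has at most $m$ factors, and so differs from $1$ by at most $\gamma$. Therefore

$$|r_{il}|\le\gamma\sum_{k=i}^{i+m_i}|u_{ik}|\,|x_{kl}|,$$

and (4.1) follows from (4.2). $\square$

The bound (4.1) involves only $U$ and the calculated bands, so it can be evaluated alongside them. It need not be small compared with $D$ when $B$ is ill-conditioned, and it does not include errors made in forming the factors.
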